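# Sharp prophet inequalities for resource allocation in arbitrary Markov chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jia et al. (WWW 2023) studied online resource allocation with requests driven by a Markov chain. They showed that the single-unit prophet inequality holds in every chain if the starting state can be chosen. Their positive results for more units require a long ergodic walk. We give tight bounds for arbitrary finite chains and horizons.

With $k$ units and a free start, an algorithm that never observes the state earns a $1/(1+e^{-(k-1)/(2k)})$ fraction of the offline optimum. This is optimal for every $k$ when a request may be correlated with the next transition. Its limit, $1/(1+e^{-1/2})\approx0.622$, is optimal in the original model too. With $m\ge2$ resources and large budgets, the worst free-start ratio of offline to online value is $\ln m+\ln\ln m\pm O(1)$. Both results extend, with matching lower bounds, to a prescribed starting state. For matroids of rank $r$ the worst free-start ratio is exactly $\ln r+2$. Finally, for every downward-closed problem that is closed under rescaling values, the free-start ratio is within constant factors of the adversarial ratio for a known, attainable target value.

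## 1 INTRODUCTION

A seller of advertising slots or airline seats must commit inventory before demand is known. When requests are independent, this handicap is well understood. With one unit, an online algorithm earns half as much as a prophet who sees all requests in advance [Krengel and Sucheston 1977]. With $k$ units it earns a $1-O(1/\sqrt k)$ fraction [Alaei 2014]. Near-optimal guarantees extend to many resources with large budgets [Devanur et al. 2019].

Jia et al. [2023] let the request distribution depend on a market state that follows a Markov chain, and asked which assumptions preserve such guarantees. They found two. If the chain is ergodic, the horizon is much longer than its hitting time, and budgets are large, then the loss vanishes. If there is one unit and the starting state can be chosen, then the factor $1/2$ holds for every chain.

The second result is unusual, because it places no restriction on the correlation. It covers markets that boom, collapse or never return. However, it was limited to one unit. For many units, Jia et al. showed that a free start cannot guarantee more than $18/19$ of the prophet's value, and then turned to ergodic chains. This leaves open what can be achieved in an arbitrary Markov market, and what is lost when the start cannot be chosen. We answer both questions.

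### 1.1 Our Results

Let $V(s)$ and $P(s)$ be the optimal online and offline expected values from state $s$. Let $V^*$ and $P^*$ be their maxima over $s$. We call $P^*/V^*$ the *free-start ratio*. The table gives its supremum over all chains and horizons.

| Setting | Free-start ratio |
|---|---|
| One resource, $k$ units | $1+e^{-(k-1)/(2k)}$ (†) |
| One resource, budget tending to infinity | $1+e^{-1/2}$ |
| $m\ge2$ resources, each option uses one, budgets tending to infinity | $\ln m+3/2$ |
| $m\ge2$ resources, arbitrary bundles, budgets $\Omega(\log^2m)$ | $\ln m+\ln\ln m\pm O(1)$ |
| Worst matroid of rank $r$ | $\ln r+2$ |

(†) For $k\ge2$, the exact lower bound lets a request be correlated with the next transition. In the model of Jia et al., our upper and lower bounds differ by $O(1/k)$. The other rows hold in both models.

Section 3 explains what a free start provides in general. Up to constant factors, an arbitrary Markov market with a free start is as hard as an adversary who announces a value that the offline optimum can reach.

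Section 4 contains the main result. For $k$ units, every chain, every state $s$ and every $\alpha\ge1$,
$$P(s)\le\alpha V(s)+e^{\frac{k+1}{2k}-\alpha}\,V^*.$$
Optimizing $\alpha$ gives the exact worst case for each value of $V(s)/V^*$, with the same proviso (†). In particular, a poor start costs only $\ln(V^*/V(s))+O(1)$ in the ratio.

The proof first runs a virtual seller with unlimited supply. It then divides the virtual sales among real sellers, each with $k$ units, who start at staggered stopping times. A late seller can expect at most $V^*$, and staggering leaves only about $k/2$ units unused. This is the source of the exponent $1/2$.

Section 5 treats $m$ resources and starts with $P^*\le\Lambda P(s)$. Put $z=3+\ln(m\Lambda)$. For budgets of order $z^2$ or more, the optimal ratio is $z+\ln z\pm O(1)$, and posted prices attain it. The algorithms in Theorems 5 and 7 never look at the state, so they also apply when it is hidden.

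### 1.2 Related Work

The model, the free start and the idea of bounding a continuation by the best starting state are due to Jia et al. [2023]. Their Theorem 4 corresponds to the case $k=1$ of our first row.

Hill and Kertz [1983] proved the sharp bound $x-x\ln x$ on the prophet's value for one choice among dependent variables in $[0,1]$, where $x$ is the online value. Our ladder examples use their extremal martingale. We allow $k$ choices and unbounded values, and normalize by conditional online values instead. Other prophet inequalities restrict the form of the dependence, for example to linear correlations [Immorlica et al. 2020], Markov random fields [Livanos et al. 2024] or a latent variable [Correa et al. 2026].

For Markovian demand, Balseiro et al. [2023] bound regret under ergodicity. Jiang [2023] and Cetin et al. [2025] allow general correlations, but compare with the best online policy.

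Exponentially increasing prices are standard in adversarial search and packing [Awerbuch et al. 1993; El-Yaniv et al. 2001; Buchbinder and Naor 2009; Lorenz et al. 2009]. We use them with the usual primal-dual accounting, and we round by systematic sampling [Madow 1949]. That literature already suggests the order $\log m$. The sharp bounds come from the staggered decomposition and from the examples that match our upper bounds.

## 2 PRELIMINARIES

### 2.1 Markov Chains

A chain has a finite state set and runs for $T$ steps. At step $t$, the pair $(\theta(t),s(t+1))$ of a request and a next state is drawn from a known distribution $F_{s(t)}$. The algorithm observes $s(t)$ and $\theta(t)$ and then decides irrevocably. We assume finite supports.

The chain has *product form* if the request and the next state are independent under every $F_s$. This is the model of Jia et al. It includes chains with one deterministic request per state. In examples, $\bot$ is an absorbing state that offers nothing.

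### 2.2 Online Resource Allocation

A request is a finite menu of options with nonnegative values, from which at most one option is chosen. The multiset of chosen options must belong to a downward-closed family. We write $\mathrm{OPT}$ for the offline optimum of a request sequence. It is monotone, and subadditive under concatenation.

In the *$m$-resource problem*, each option has a cost vector in $[0,\gamma]^m$ and each resource has capacity $1$. Thus $1/\gamma$ is the budget measured in largest costs.

The values $V(s),P(s),V^*,P^*$ refer to horizon $T$ and full capacities. We assume $P^*>0$. An algorithm is *blind* if it does not use the observed states.

**Claim 1.** *Condition on the history through a stopping time. The remaining requests have expected offline optimum at most $P^*$. An online algorithm with full capacities earns at most $V^*$ from them in expectation.*

*Proof.* Given also the next state, the remaining requests form a run of at most $T$ steps from that state. Shortening the horizon cannot increase either value. □

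### 2.3 Stylized Model and Examples

In the *$k$-unit problem*, request $t$ is a value $v_t\ge0$, and at most $k$ requests may be served. A path gives the classical multi-unit prophet problem.

More generally, every finitely supported sequence of dependent values is generated by the chain whose states are its histories. In that chain, $V^*$ is the largest conditional value of a seller who enters with $k$ fresh units. Section 4 therefore applies to arbitrarily dependent sequences.

## 3 THE POWER OF A FREE START

Fix a downward-closed problem. Suppose its class of allowed requests contains the empty menu and is closed under multiplying values by a positive constant. Let $\mathrm{FS}$ be the supremum of $P^*/V^*$ over all chains and horizons.

Let $\mathrm{ADV}$ be the infimum of the numbers $c$ with the following property. For every finite set $\Sigma$ of equal-length request sequences with $\mathrm{OPT}\ge1$, some randomized online algorithm earns at least $1/c$ in expectation on every member of $\Sigma$.

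**Theorem 2.** *For every such problem, $\mathrm{ADV}/4\le\mathrm{FS}\le4\,\mathrm{ADV}+2$. The lower bound needs only chains with deterministic requests.*

*Proof.* Let $c>\mathrm{ADV}$ and start at a state with $P(s)=P^*$. Let $\sigma$ be the first time at which the observed requests have optimum at least $P^*/2$, and let $q=\Pr[\sigma\le T]$. Split the sequence into the parts before, at and after $\sigma$. Serving only request $\sigma$ is an online algorithm, so Claim 1 gives
$$P^*\le P^*/2+V^*+qP^*.$$
Apply the definition of $\mathrm{ADV}$, after rescaling, to the possible sequences with optimum at least $P^*/2$. This gives $V^*\ge qP^*/(2c)$. Hence $P^*\le(4c+2)V^*$.

Now let $c<\mathrm{ADV}$. By the minimax theorem for finite games, there is a distribution on sequences with $\mathrm{OPT}\ge1$ against which every online algorithm earns less than $1/c$. Form a chain whose states are the prefixes of these sequences. Each state emits its last request, and the empty prefix emits the empty menu. Transitions follow the conditional law, and complete sequences move to $\bot$. Take a horizon long enough to reach $\bot$.

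An algorithm can reject the current request, so $V(s(t))$ is a nonnegative supermartingale. From the empty prefix it starts below $1/c$. By the maximal inequality, it ever exceeds $2/c$ with probability at most $1/2$.

Replace every state with $V(s)>2/c$ by $\bot$. This only removes requests, so the new chain has $V^*\le2/c$. With probability at least $1/2$ the whole sequence survives, so $P^*\ge1/2$. Thus $\mathrm{FS}\ge c/4$. □

## 4 MULTI-UNIT PROPHET INEQUALITY

We now solve the $k$-unit problem. Put $a=\frac{k+1}{2k}$ and
$$\Phi_k(x)=\begin{cases}x\,(1+a+\ln(1/x)),&0<x\le e^{a-1},\\ x+e^{a-1},&e^{a-1}\le x\le1.\end{cases}$$
Differentiation shows that $\Phi_k(x)=\min_{\alpha\ge1}(\alpha x+e^{a-\alpha})$. Let $C_k=\Phi_k(1)=1+e^{-(k-1)/(2k)}$.

**Counter-Example.** Fix $\tau\in(0,1]$, $\beta\in[0,1]$, an integer $L\ge1$ and a small $\varepsilon>0$. Let $\rho=\tau^{1/L}$ and $\tau_h=\tau\rho^{-h}$. A *lottery of mean $b$* is a state that emits $b/\varepsilon$ with probability $\varepsilon$, emits $0$ otherwise, and moves to $\bot$. The chain has two parts.

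- *Ladder.* Rung $h\in\{0,\dots,L\}$ is a path of $k$ states, each emitting $\tau_h$. After rung $h<L$, the walk moves to rung $h+1$ with probability $\rho$, and otherwise to a lottery of mean $\beta k$. After rung $L$ it moves to $D_k$.
- *Countdown.* For $j\ge2$, with probability $(j-1)/j$ state $D_j$ emits $k/(j-1)$ and moves to $D_{j-1}$. Otherwise it emits $0$ and moves to $\bot$. State $D_1$ is a lottery of mean $k$.

Let $s$ be the first state of rung $0$, and let $T$ be long enough to reach $\bot$.

By induction on $j$, the expected sum of all values emitted from $D_j$ onward is $k$. The same induction shows that an algorithm with $i$ units at $D_j$ earns at most $ik/j$. Backward induction along the ladder then shows that an algorithm with $i$ units on rung $h$ earns at most
$$i\tau_h+(1-\tau_h)\beta k\le k.$$
Here we used $\rho\tau_{h+1}=\tau_h$. Rejecting the ladder and serving every later positive request attains this bound from $s$. Therefore
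$$V^*=k,\qquad V(s)=kx,\quad\text{where }x=\tau+(1-\tau)\beta.$$

The prophet takes the last rung visited, and replaces one of its requests by each later positive request. The countdown has at most $k$ positive requests, and their expected number is $\sum_{j<k}j/k+\varepsilon/k$. Given that the countdown is reached, the prophet thus earns at least $2k-\frac{k-1}2-\varepsilon=k(1+a)-\varepsilon$. The walk leaves after rung $h<L$ with probability $\rho^h(1-\rho)$, and the prophet then earns at least $k\tau_h+\beta k-\varepsilon$. Summing,
$$\frac{P(s)}k\ge x+\tau a+\tau L(1-\rho)-\varepsilon\ \longrightarrow\ x+\tau\Big(a+\ln\frac1\tau\Big)\tag{1}$$
as $L\to\infty$ and $\varepsilon\to0$. For a given $x\in(0,1]$, choose $\tau=\min\{x,e^{a-1}\}$ and the corresponding $\beta$. The limit in (1) is then $\Phi_k(x)$.

**The virtual seller.** We show that this example is the worst one. Fix $U>0$ and $\alpha\ge1$, and define
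$$\ell=k(\alpha-a)\ge0,\qquad p(y)=U\min\{1,e^{(y-\ell)/k}\}.$$
The virtual seller has unlimited supply and may serve fractions of requests. Its cumulative sales start at $y_0=0$. On seeing $v_t$, it lets $y_t$ be the largest $y\in[y_{t-1},y_{t-1}+1]$ with $p(y)\le v_t$. If there is no such $y$, it sets $y_t=y_{t-1}$. Write
$$q_t=y_t-y_{t-1},\qquad Y=y_T,\qquad W=\sum_tq_tv_t.$$

**Lemma 3.** *On every sequence, $\mathrm{OPT}\le kUe^{a-\alpha}+W-U(Y-\ell)^+$.*

*Proof.* If $v_t>p(y_t)$, then $q_t=1$ by continuity of $p$. If $v_t<p(y_t)$, then $q_t=0$. As $p$ is nondecreasing,
$$(v_t-p(y_t))^+=q_t(v_t-p(y_t))\le q_tv_t-\int_{y_{t-1}}^{y_t}p.$$
It follows that
$$\mathrm{OPT}\le kp(Y)+\sum_t(v_t-p(y_t))^+\le kp(Y)+W-\int_0^Yp.$$
Finally, $\int_0^Yp=k(p(Y)-p(0))+U(Y-\ell)^+$ and $p(0)=Ue^{a-\alpha}$. □

**Two real algorithms.** The *threshold algorithm* serves the first $k$ requests of value at least $U$. Let $S^*$ be its expected reward from its best starting state.

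The *tapered algorithm* copies a decreasing share of the virtual sales. Define
$$g(y)=\frac1k\sum_{j=1}^k\mathbf 1[y\le\ell+j],\qquad f_t=\frac1\alpha\int_0^{y_t}g.$$
It draws $\xi$ uniformly from $(0,1]$ and serves request $t$ if and only if $(f_{t-1},f_t]$ meets $\xi+\mathbb Z$. Since $\int_0^\infty g=\ell+\frac{k+1}2=\alpha k$, we have $f_T\le k$, so it serves at most $k$ requests. Since $f_t-f_{t-1}\le1$, it serves request $t$ with probability $f_t-f_{t-1}$, conditionally on the entire sequence. Let $R(s)$ be its expected reward from $s$. Both algorithms are blind.

**Lemma 4.** *From every starting state $s$,*
$$\mathbf E[W]\le\alpha R(s)+\frac{S^*}k\,\mathbf E[(Y-\ell)^+].$$

*Proof.* Let $w(y)=v_t$ for $y\in(y_{t-1},y_t]$, and let $w(y)=0$ for $y>Y$. The definition of $g$ gives
$$W=\int_0^\infty w=\int_0^\infty gw+\frac1k\int_\ell^\infty\sum_{j=1}^kw(z+j)\,dz.\tag{2}$$
The first term has expectation $\alpha R(s)$.

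Fix $z>\ell$. If $Y<z$, the sum in (2) is zero. Otherwise let $\sigma$ be the first time with $y_\sigma\ge z$, so that $z\le y_\sigma<z+1$. After $\sigma$ the price is constant. The virtual seller then serves exactly the requests of value at least $U$, each in full.

Since $z+j\in(y_\sigma+j-1,y_\sigma+j]$, the number $w(z+j)$ is the value of the $j$-th such request, or zero if there is none. The sum in (2) is therefore the reward of a fresh threshold algorithm started after $\sigma$. By the Markov property, as in Claim 1,
$$\mathbf E\Big[\sum_{j=1}^kw(z+j)\Big]\le S^*\Pr[Y\ge z].$$
Integrating over $z>\ell$ completes the proof. □

**Theorem 5.** *The following hold in the $k$-unit problem for every $k\ge1$.*

1. *For every chain, horizon, state $s$ and $\alpha\ge1$, we have $P(s)\le\alpha V(s)+e^{a-\alpha}V^*$. Hence $P(s)\le\Phi_k(x)V^*$ when $x=V(s)/V^*>0$.*
2. *Over the chains of Section 2.1, $\Phi_k(x)$ cannot be lowered at any $x\in(0,1]$. The supremum of $P^*/V^*$ is $C_k$.*
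3. *With $\alpha=1$ and $U=P^*/(kC_k)$, one of the two blind algorithms earns at least $P^*/C_k$ from some starting state.*

*Proof.* If $S^*\le kU$, Lemmas 3 and 4 give
$$P(s)\le\alpha R(s)+kUe^{a-\alpha}.\tag{3}$$
Taking $U=V^*/k$ proves part 1, which implies $P^*\le C_kV^*$. The counter-example proves part 2.

For part 3, if $S^*>kU=P^*/C_k$, use the threshold algorithm. Otherwise apply (3) at a state with $P(s)=P^*$. It gives $R(s)\ge P^*-(C_k-1)P^*/C_k=P^*/C_k$. □

**Remark 1 (product form).** Only the countdown correlates requests with transitions. To avoid this, let $D_j$, for $j\ge2$, emit $k/j$ surely and then move to $D_{j-1}$ with probability $(j-1)/j$. Both inductive statements about $D_j$ remain true. The expected number of positive requests is now at most $(k+1)/2$, so (1) holds with $a-1/k$ in place of $a$. Take $\beta=1$ and $\tau=e^{a-1/k-1}$. The free-start ratio in the model of Jia et al. is then seen to lie between
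$$1+e^{-(k+1)/(2k)}\quad\text{and}\quad1+e^{-(k-1)/(2k)}.$$
So the optimal guarantee in that model tends to $1/(1+e^{-1/2})$.

**Remark 2 (rare states).** Suppose $T$ is even, and from $s$ each state is visited in the first $T/2$ steps with probability at least $\eta$. Some state has online value at least $V^*/2$ over $T/2$ steps, so $V(s)\ge\eta V^*/2$. Waiting for that state gives a ratio of $O(1/\eta)$. Theorem 5 with $\alpha=1+\ln(2/\eta)$ improves this to $2+\ln(2/\eta)$.

## 5 MULTI-RESOURCE SETTING

With several resources, a free start no longer gives a constant ratio. We bound the online value in our examples by the following observation.

**Claim 6.** *Suppose each state $s$ has a price vector $\lambda(s)\ge0$ whose expectation does not increase in a transition. Suppose $s$ emits a deterministic accept/reject request of value $v$ and cost $c$, with $v\le\lambda(s)\cdot c$. Then an online algorithm with remaining capacities $r$ at $s$ earns at most $\lambda(s)\cdot r$ in expectation.*

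*Proof.* Induct on the remaining horizon. Rejecting yields at most $\lambda(s)\cdot r$. Accepting yields at most $v+\lambda(s)\cdot(r-c)\le\lambda(s)\cdot r$. □

**Counter-Example.** Fix an integer $B$, as large as we like. An *offer* $(v,c)$ is a path of $B$ states, each emitting a request of value $v/B$ and cost $c/B$. Let $e_i$ be the $i$-th unit vector and $H_n$ the $n$-th harmonic number.

A *tournament* on $n$ resources has rounds $r=n,\dots,1$. In round $r$, each of the $r$ surviving resources $i$ receives the offer $(1/r,e_i)$. If $r>1$, a uniformly random survivor is then eliminated. Pricing survivors at $1/r$ and the other resources at $0$ satisfies Claim 6, so the online value from any state is at most $1$. The prophet can take each resource's last offer and earn $H_n$.

For sufficiently large $m$, put $n=\lfloor m/2\rfloor$, $d=\lfloor\frac12\ln m\rfloor$ and $n'=\lceil\sqrt m\rceil$. Then $d\ge1$, $n+dn'\le m$ and $H_{n'}\ge d$. The chain has two phases.

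- Run a tournament on $n$ *primary* resources. Call its winner $w$.
- Run levels $j=d,\dots,1$. Level $j$ is a tournament on $n'$ new resources, with each offer $(1/r,e_i)$ replaced by
$$\Big(\frac dj\cdot\frac1{rH_{n'}},\ \ e_i+\frac{e_w}{rH_{n'}}\Big).$$
After level $j$, continue with probability $(j-1)/j$, and otherwise move to $\bot$.

We check that $V^*\le1$. Extend the prices of the first phase by pricing $w$ at $d/j$ during level $j$, and all other resources at $0$. Claim 6 then gives $V(s)\le1$ throughout the first phase. In the second phase, ignore the capacity of $w$. By the tournament bound, level $i$ yields at most $d/(iH_{n'})\le1/i$. From level $j\ge i$ it is reached with probability $i/j$. The total is at most $\sum_{i\le j}(i/j)(1/i)=1$.

The prophet earns $H_n-1$ from the primary resources other than $w$. In the last level $j$ that is played, it takes the last offer of each of the $n'$ resources. These offers use exactly one unit of $w$ and pay $d/j$. The last level is uniform on $\{1,\dots,d\}$, so the prophet's value from the first state is at least
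$$H_n-1+H_d=\ln m+\ln\ln m-O(1).\tag{4}$$
For the finitely many remaining values of $m$, use $n=1$ and omit the second phase.

**Theorem 7.** *Let $m\ge1$, $\Lambda\ge1$, $z=3+\ln(m\Lambda)$ and $\Psi=z+\ln z$.*

1. *Suppose $\gamma\le\Psi^{-2}$. For every chain and horizon, a blind posted-price algorithm, given $m,\gamma,\Lambda$ and $P^*$, earns at least $P(s)/(\Psi+3)$ from every state with $P^*\le\Lambda P(s)$.*
2. *There is an absolute constant $c_0$ such that, for every $\gamma>0$, some chain with deterministic accept/reject requests has a horizon and a state $s$ with $P^*\le\Lambda P(s)$ and $P(s)\ge(\Psi-c_0)V(s)$. For $\Lambda=1$ this holds with $V^*$ in place of $V(s)$.*

*Proof.* **Part 1.** Put $b=1-\gamma-1/\Psi>0$. Price a resource with current load $x$ at
$$p(x)=P^*\exp\big(\Psi(\min\{x,b\}-b)\big).$$
Each request takes the option that maximizes value minus price, or no option if all are negative. Stop as soon as some load exceeds $1-\gamma$. All choices are therefore feasible.

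Let $u$ be the total utility and $\pi$ the total payment, so that $\mathrm{ALG}=u+\pi$. Let $x_i$ be the final loads. Prices only increase, so the optimum of the requests processed before the algorithm stops, including the last one, is at most $u+\sum_ip(x_i)$.

One request raises a price by a factor of at most $e^{\Psi\gamma}$. Hence $e^{\Psi\gamma}\pi\ge\sum_i\int_0^{x_i}p$. Moreover,
$$\Psi\int_0^xp=p(x)-p(0)+\Psi P^*(x-b)^+.$$
If the algorithm stops, the last term is at least $P^*$ for some resource. The optimum of the processed requests is therefore at most
$$\Psi e^{\Psi\gamma}\,\mathrm{ALG}+mp(0)-P^*\,\mathbf 1[\text{stop}].$$
By Claim 1, the unprocessed requests contribute at most $P^*\Pr[\text{stop}]$ in expectation. These two terms cancel, leaving
$$P(s)\le\Psi e^{\Psi\gamma}\,\mathbf E[\mathrm{ALG}]+mP^*e^{1+\Psi\gamma-\Psi}.$$
The last term is at most $m\Lambda P(s)e^{2-z}/z=P(s)/(ez)$. Since $z\ge3$ and $\Psi\ge4$, we also have $\Psi e^{\Psi\gamma}\le\Psi+\frac54\le2z$. The ratio is thus at most $(\Psi+\frac54)(1+\frac1{2z})\le\Psi+3$.

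**Part 2.** Let $z_0$ and $\Psi_0$ be the values of $z$ and $\Psi$ at $\Lambda=1$. Take $B\ge\max\{1/\gamma,\Psi_0^2\}$. By (4), the counter-example has $V^*\le1$ and prophet value at least $\Psi_0-c_1$, for an absolute constant $c_1\ge0$. Put
$$x=\frac{6z_0}{\Lambda z},\qquad\text{so that}\qquad\ln\frac1x=\Psi-\Psi_0-\ln6.$$
If $x\ge1$, then $\Psi\le\Psi_0+\ln6$, and it suffices to start the counter-example at the prophet's best state. This covers $\Lambda=1$.

If $x<1$, prepend a ladder with rungs $h=0,\dots,L-1$, and let $\rho=x^{1/L}$. Rung $h$ makes the offer $(x\rho^{-h}/n,e_i)$ to every primary resource $i$. After each rung the walk advances with probability $\rho$ and otherwise moves to $\bot$. The last rung advances to the counter-example.

Pricing primary resources at $x\rho^{-h}/n$ on rung $h$ extends the earlier prices. So $V^*\le1$, and the first state $s$ has $V(s)\le x$. If the walk leaves the ladder early, the prophet takes the last rung visited. For large $L$ this gives
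$$P(s)\ge x\big(L(1-\rho)+\Psi_0-c_1\big)\ge x(\Psi-c_2),\qquad c_2=c_1+\ln6+1.$$
Part 1 with $\Lambda=1$ gives $P^*\le\Psi_0+3\le3z_0$. If $\Psi\ge2c_2$, then $\Lambda P(s)\ge\Lambda xz/2=3z_0\ge P^*$, as required. Choosing $c_0=2c_2$ makes the case $\Psi<2c_2$ trivial. □

The term $\ln\ln m$ comes from requests that use two resources at once. Without such requests it disappears, and we can determine the constants exactly. The proof is in Appendix A.

**Theorem 8.** *The supremum of $P^*/V^*$ over chains and horizons is as follows.*

1. *Suppose there are $m\ge2$ resources with $k$ units each, and every request asks for one unit of one specified resource. The supremum is $\ln m+1+\frac{k+1}{2k}$.*
2. *Suppose every option uses a single resource, and a request has at most one option per resource, as in ad allocation. As $\gamma\to0$, the supremum tends to $\ln m+\frac32$ for $m\ge2$, and to $1+e^{-1/2}$ for $m=1$.*
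3. *Suppose requests name elements of a matroid, with repetitions treated as parallel copies. The supremum over matroids of rank $r\ge1$ is $\ln r+2$.*

*Parts 2 and 3 also hold for product-form chains.*

**Remark 3.** We have not determined the additive constant in Theorem 7, or the exact product-form ratio for a fixed $k\ge2$. Our multi-resource examples use a number of states exponential in $m$, and chains with few states may admit better bounds.

## A PROOF OF THEOREM 8

**Upper bound in part 1.** Both $P(s)$ and $V(s)$ are sums of the corresponding values for the separate resources. Each resource alone has online value at most $V^*$ from every state. Summing Theorem 5 over resources gives $P(s)\le\alpha V(s)+me^{a-\alpha}V^*$. Take $\alpha=a+\ln m$, which exceeds $1$.

**Upper bound in part 2.** Rescale so that capacities are $k=1/\gamma\ge2$ and costs lie in $(0,1]$. Let $\widetilde V^*$ be the analogue of $V^*$ for fractional algorithms. Put $\tilde a=\frac12+\frac1k$ and fix $\alpha\ge1$. Use the price $p$ of Section 4 with $U=\widetilde V^*/k$ and $\ell=k(\alpha-\tilde a)$.

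Suppose the virtual loads are $y_i$, and the current option for resource $i$ has value $v_i$ and cost $c_i$. The virtual seller chooses $q\ge0$ with $\sum_iq_i\le1$ to maximize the concave function
$$\sum_i\Big(q_iv_i-\int_{y_i}^{y_i+q_ic_i}p\Big).$$
Let $y_i'$ be the new loads. First-order optimality gives
$$\max_i\,(v_i-c_ip(y_i'))^+=\sum_iq_i\,(v_i-c_ip(y_i'))\le\sum_i\Big(q_iv_i-\int_{y_i}^{y_i'}p\Big).$$
Let $Y_i$ be the final loads and $W$ the virtual reward. The optimum is at most $k\sum_ip(Y_i)$ plus the sum of the left-hand sides over all requests. As in Lemma 3,
$$\mathrm{OPT}\le mkp(0)+W-U\sum_i(Y_i-\ell)^+.\tag{5}$$

For each resource $i$ and each $z>\ell$, start a fractional seller just after the load of $i$ first reaches $z$. It copies the virtual sales of $i$ in the load interval $(z+1,z+1+k]$. These sales occur after it starts and use at most $k$ units. By the Markov property, its expected reward is at most $\widetilde V^*\Pr[Y_i\ge z]$.

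Weight these sellers by $dz/k$. The share of the sales at load $y$ that they leave uncovered is
$$g(y)=1-\min\{1,(y-\ell-1)^+/k\},\qquad\int_0^\infty g=\ell+1+\frac k2=\alpha k.$$
Copying the share $g/\alpha$ on every resource is thus a feasible fractional algorithm. Hence $\mathbf E[W]\le\alpha\widetilde V^*+U\sum_i\mathbf E[(Y_i-\ell)^+]$. With (5), this gives
$$P^*\le(\alpha+me^{\tilde a-\alpha})\widetilde V^*.$$
Take $\alpha=\max\{1,\tilde a+\ln m\}$.

It remains to round a fractional algorithm. Let $\delta=k^{-1/3}$, with $k$ large. Independently at each step, sample at most one option, each with $1-\delta$ times its fractional weight, and serve it if it fits. Given the fractional run, the earlier sampled load on a resource has mean at most $(1-\delta)k$ and variance at most $k$. By Chebyshev's inequality, it exceeds $k-1$ with probability at most $k/(\delta k-1)^2$. So $V^*\ge(1-O(k^{-1/3}))\widetilde V^*$, and the bound follows as $k\to\infty$.

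**Upper bound in part 3.** Discard requests for loops, and put $U=V^*$. Let $\kappa(u)$ be the rank of the requests of value at least $u$. Optimality of the greedy algorithm gives $\mathrm{OPT}=\int_0^\infty\kappa(u)\,du$. We split this integral into three ranges.

- The range $u\le U/r$ contributes at most $U$.
- Online greedy with threshold $u$ earns at least $u\kappa(u)$, so $\mathbf E[\kappa(u)]\le U/u$. The range $U/r<u\le U$ contributes at most $U\ln r$ in expectation.
- The range $u>U$ contributes at most $\sum_t(v_t-U)^+$. Let $N$ count the requests of value at least $U$. By Claim 1, the $j$-th of them, counted as zero if absent, has expected value at most $U\Pr[N\ge j-1]$. Hence $\mathbf E\sum_t(v_t-U)^+\le U(1+\mathbf E[N])-U\,\mathbf E[N]=U$.

The total is $(\ln r+2)V^*$.

**Lower bounds.** Take $m\ge2$ resources with $k$ units each, and give each resource $n$ chips. Let $\lambda_i$ be the current fraction of all chips held by resource $i$. In each round, every resource $i$ receives $k$ requests of value $\lambda_i$. If at least two resources hold chips, the first two of them then play for one chip with a fair coin. Otherwise the chain enters the countdown $D_k$ of Section 4 on the resource that holds all the chips. This eventually happens with probability one.

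Each $\lambda_i$ is a martingale, and the countdown is worth at most $1$ per remaining unit on entry. The induction of Claim 6 shows that an algorithm with $r_i\le k$ units of each resource earns at most $\sum_ir_i\lambda_i\le k$ from any state before the countdown. Countdown states also have value at most $k$. Thus $V^*\le k$.

By the gambler's ruin formula, a resource reaches $j$ chips with probability $n/j$, for $n<j\le mn$. Therefore
$$\sum_i\mathbf E\big[\max_t\lambda_i(t)\big]=1+H_{mn}-H_n.$$
The prophet takes each resource's best round, and then substitutes the positive countdown requests as in Section 4. As $T\to\infty$, the value of this strategy tends to at least $k(1+H_{mn}-H_n+a)-\varepsilon$. Letting $n\to\infty$ and $\varepsilon\to0$ proves the lower bound in part 1.

Letting $k\to\infty$, with the product-form countdown of Remark 1, proves part 2 for $m\ge2$. For $k=1$ the chain already has product form, and the constraint is a partition matroid of rank $m$. This proves part 3 for $r\ge2$. The cases $m=1$ and $r=1$ follow from Remark 1 and from the counter-example of Section 4 with $k=1$, respectively. □
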